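# The Limits of Alignment for Incentive Compatibility in Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Mehta and Perlroth (2023) showed that advertisers can profit from misreporting their constraints to an auto-bidder. They also gave conditions, for two advertisers with regular and well-aligned valuations, under which the second price auction (SPA) is auto-bidding incentive compatible (AIC). We study how far such conditions extend. We work in their continuous-query model, with value-maximizing advertisers, uniform bids with uncapped multipliers, and no ties.

Regularity alone does not suffice beyond two advertisers. For every $\delta>0$, we construct a market of three budget-constrained advertisers with independent lognormal values. One advertiser gets less than a $\delta$ fraction of its total value in every equilibrium when it is truthful. It gets more than a $1-\delta$ fraction in every equilibrium when it understates its budget by a $\delta$ fraction. A second example shows that the hazard rate condition of Alimohammadi et al., imposed on each pair, fails for three advertisers under arbitrarily close alignment. For target cost-per-acquisition (tCPA) constraints, SPA is not AIC on any market with bounded value ratios. This refutes the tCPA part of their sufficient conditions.

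For budgets, we show that joint regularity and alignment together do suffice. Suppose log-values are jointly log-concave and each ratio of two advertisers' values varies across queries by a factor less than $(1+\sqrt5)/2$. Then, for any number of advertisers, equilibrium values are unique and no coalition gains by misreporting. The same holds for jointly lognormal values whose log-ratios have standard deviation at most $1/300$.

## 1 Introduction

An advertiser who uses auto-bidding states a budget or a tCPA, and an automated agent turns this constraint into bids. The agents react to one another, so a change in one report can move every price in the market. Alimohammadi, Mehta and Perlroth (2023), henceforth AMP, call an auction *auto-bidding incentive compatible* if no such change benefits the advertiser who makes it. They show that neither SPA nor the first price auction (FPA) has this property.

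AMP also argue that the failure requires unusual valuations. For two advertisers, they give a monotone hazard rate (MHR) condition on the ratio of the values under which SPA and FPA are AIC. They read this as evidence that intense competition on all queries removes the reason to misreport. Their analysis reduces an equilibrium to one cutoff, which is not possible with three or more advertisers.

We ask which parts of this message hold in larger markets. It combines two properties. One is *regularity*: values have a well-behaved distribution. The other is *alignment*: advertisers roughly agree on the relative worth of the queries. For budgets, neither property suffices alone. Together they do, and the alignment needed does not depend on the number of advertisers.

### 1.1 Main Results

Call a market *$\kappa$-aligned* if each ratio $v_a/v_b$ of two advertisers' values varies across queries by a factor of at most $\kappa$. Call it *log-concave* if the vector of log-values has a log-concave distribution. This class includes jointly lognormal values with any correlations. All results concern uniform bidding equilibria of SPA in the model of Section 3.

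We start with tCPA constraints. Here SPA fails to be AIC on every market that is $\kappa$-aligned for some finite $\kappa$ (Theorem 2.1). A linear example contradicts the tCPA part of Lemma 4.9, Theorem 4.10 and Theorem 5.7(3) of AMP.

We then turn to budgets. With two advertisers, SPA is AIC on every log-concave market (Proposition 5.2). With three, it can fail almost completely, even for independent lognormal values (Theorem 4.1). For instance, in one such market a 1% cut in the reported budget takes an advertiser from under 1% to over 99% of its total value, whichever equilibria are selected. We also show that imposing AMP's MHR condition on each pair of three advertisers does not give AIC, however close $\kappa$ is to $1$ (Theorem 4.2).

The first of these two examples is log-concave and the second is closely aligned. Our last result shows that no counterexample is both, whatever the number of advertisers. On log-concave markets with $\kappa<(1+\sqrt5)/2$, SPA is AIC, even against coalitions (Theorem 5.1). The same conclusion holds for lognormal markets whose log-ratios have standard deviation at most $1/300$.

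The critical alignment for log-concave markets is therefore a finite absolute constant, at least the golden ratio (Corollary 5.3). We do not determine its exact value, and our lognormal example uses large variances. Table 1 collects the results.

| Advertisers | Markets | SPA |
|---|---|---|
| tCPA, any $n\ge2$ | bounded value ratios | never AIC |
| Budget, $n=2$ | log-concave | AIC |
| Budget, $n=3$ | independent lognormal | can fail, with unbounded gain |
| Budget, $n=3$ | pairwise MHR, any $\kappa>1$ | can fail |
| Budget, any $n$ | log-concave, $\kappa<(1+\sqrt5)/2$ | AIC |
| Budget, any $n$ | lognormal, log-ratios of standard deviation $\le 1/300$ | AIC |

*Table 1: Main results.*

### 1.2 Related Work

The closest work is AMP, whose model and definition of AIC we use. Their counterexamples have two advertisers and specially designed valuations. Conitzer et al. (2022) construct discrete second-price markets with very different pacing equilibria and study misreporting numerically. Li and Tang (2024) exhibit non-monotonicity under return-on-investment constraints.

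Liaw and Zhu (2025) weaken AIC by comparing worst equilibria with worst, or best with best. They prove that SPA meets these weaker notions for tCPA advertisers under non-uniform bidding, and for two tCPA advertisers under uniform bidding. Our Theorems 2.1 and 4.2 concern AMP's original notion. Theorem 4.1 also violates the budget analogues of both weaker notions under uniform bidding. For reporting incentives under first-price pacing, see AMP, Feng et al. (2024) and Liu et al. (2026).

A second line of work studies uniqueness and convergence of second-price pacing, with capped multipliers. Balseiro and Gur (2019) assume that spending is strongly monotone. Afiouni and Kroer (2026) assume that the Jacobian of spending is diagonally dominant, and verify this in certain logit markets. The decomposition of that Jacobian used in Section 4.2 appears in their Lemma 5. Our Theorem 5.1 also covers misreports, and it applies to markets where diagonal dominance fails (Remark 5.6). We know of no earlier condition on valuations that makes SPA AIC for an arbitrary number of advertisers.

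On the technical side, deriving log-concave market shares from Prékopa's theorem goes back to Caplin and Nalebuff (1991). Our proof bounds a change in multipliers by the change in values won. This resembles the stability bounds for optimal transport potentials of Delalande and Mérigot (2023). Those bounds hold in mean square, whereas we need to control every advertiser, since a very small advertiser can set the prices of a large one.

## 2 Warm Up: Aligned tCPA Markets Are Not AIC

A tCPA advertiser maximizes value subject to paying at most $T_a$ per unit of value. We give an example here and defer the formal model to Section 3.

**Theorem 2.1.** *Consider any market with $n\ge2$ tCPA advertisers in which all ratios $v_a/v_b$ are bounded. Then SPA is not AIC on this market.*

Let $q$ be uniform on $[0,1]$, and let $v_1(q)=1+3q$, $v_2(q)=1$ and $T_2=1$. For a cutoff $r\in(1,4)$, let advertiser $a$ bid $\mu_av_a$, where
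$$\mu_1=\frac{2}{1+r},\qquad \mu_2=\frac{2r}{1+r}.$$
These bids form an equilibrium when advertiser 1 reports $T(r)=\dfrac{4r}{(r+1)(r+4)}$:

1. *Allocation.* Advertiser 1 wins exactly when $v_1>r$, and obtains value $(16-r^2)/6$.
2. *Constraints.* Per unit of value, advertiser 2 pays $\mu_1(1+r)/2=1$ and advertiser 1 pays $2\mu_2/(r+4)=T(r)$. Both constraints are tight.
3. *Best response.* Each bid maximizes $\mu_a\cdot\text{value}-\text{spend}$, and $\mu_a>T_a$. This objective is at least $(\mu_a-T_a)\cdot\text{value}$ for any feasible bid, with equality for the present one. So no feasible bid wins more value.

Suppose the true target is $T(2)=4/9$. Truthful reporting has an equilibrium with value $2$. The stricter report $T(3/2)=24/55$ has an equilibrium with value $55/24>2$. Hence SPA is not AIC on this market. The general case is proved in Appendix A.

**Remark 2.2.** In this example $v_1/v_2$ is increasing and concave with a constant density, and $v_2$ is non-decreasing. So the hypotheses of AMP's Lemma 4.9, Theorem 4.10 and Theorem 5.7(3) hold. The two equilibria solve their own equilibrium equation (4). Their argument checks monotonicity only for the budget equation, and their Corollary 4.6 carries failures, but not guarantees, from budgets to tCPA. The example does not affect their statements about budgets.

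## 3 Model

A *market* consists of $n\ge2$ advertisers, an atomless probability space of queries, and integrable values $v_a(q)>0$. We write $E$ for integration over queries. We assume there are no ties: for $a\ne b$, the distribution of $v_a/v_b$ has no atoms.

The market is *$\kappa$-aligned* if
$$\frac{v_a(q)}{v_b(q)}\le\kappa\,\frac{v_a(q')}{v_b(q')}\qquad\text{for all }a,b,q,q'.$$
It is *log-concave* if $(\log v_1,\dots,\log v_n)$ has a log-concave density on some affine subspace of $\mathbb R^n$. It is *lognormal* if this vector is Gaussian.

### Auto-bidders

Each query is sold by SPA. Given multipliers $\mu\in(0,\infty)^n$, advertiser $a$ bids $\mu_av_a$ and faces the price $p_a=\max_{b\ne a}\mu_bv_b$. Its value and spend are
$$V_a(\mu)=E[v_a\mathbf 1(\mu_av_a>p_a)],\qquad S_a(\mu)=E[p_a\mathbf 1(\mu_av_a>p_a)].$$
Both are continuous in $\mu$. Scaling $\mu$ leaves $V$ unchanged and scales $S$. Any purchase $\chi(q)\in[0,1]$ at these prices satisfies
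$$\mu_aE[\chi v_a]-E[\chi p_a]\le \mu_aV_a(\mu)-S_a(\mu).\tag{1}$$

### Advertisers, Equilibrium and AIC

A budget advertiser has the constraint $S_a\le B_a$. A tCPA advertiser has the constraint $S_a\le T_aV_a$. Budgets and targets are positive. The payoff is $V_a$ if the true constraint holds, and $-\infty$ otherwise.

A profile $\mu$ is an *equilibrium* for given reports if each bid $\mu_av_a$ maximizes value, among all bid functions, subject to the reported constraint.

**Definition 3.1 (AIC on a market).** SPA is AIC on a market if the following holds for all true constraints, every advertiser $a$ and every unilateral misreport by $a$. No equilibrium after the misreport gives $a$ a higher payoff than any equilibrium under truthful reports.

**Lemma 3.2.** *With budget advertisers, $\mu$ is an equilibrium for reports $B$ if and only if $S(\mu)=B$. An equilibrium exists for every $B$.*

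The proof is in Appendix A. By the lemma, overstating a budget yields payoff $-\infty$.

**Remark 3.3 (FPA).** Our examples transfer to FPA through the correspondence of AMP and Liaw et al. (2023). On each query, let the two advertisers with the largest $\mu_av_a$ both bid the second largest, and break the tie in favor of the SPA winner. Outcomes and inequality (1) are preserved. So FPA is also not AIC on the example of Section 2 and on the markets of Section 4. We make no claim about other FPA equilibria.

## 4 Three Budget Advertisers

This section shows that neither regularity nor alignment gives AIC by itself.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are a market with three independent lognormal values and budgets $(1,1,B_3)$ such that:*

1. *under truthful reports, $V_1<\delta\,E[v_1]$ in every equilibrium;*
2. *when advertiser 1 reports $1-\delta$, $V_1>(1-\delta)E[v_1]$ in every equilibrium.*

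*The same holds for some log-concave market with independent values that is $\kappa$-aligned for a finite $\kappa$.*

For the second result, let $f$ be the density of $v_a/v_b$ when queries are weighted by $v_b$. Following AMP, the pair $(a,b)$ satisfies the *MHR condition* if $f(z)/\int_z^\infty f$ is non-decreasing. By their Lemma 4.9, SPA is then AIC when $a$ and $b$ are the only advertisers and both have budgets.

**Theorem 4.2.** *For every $\kappa>1$ there is a $\kappa$-aligned market with three budget advertisers on which SPA is not AIC, although each of the pairs $(1,2)$, $(2,3)$, $(3,1)$ satisfies the MHR condition.*

### 4.1 Proof of Theorem 4.1

Advertiser 3 will have very dispersed values. It then acts as a buyer who takes a random fraction of the queries and pays the *higher* of the other two bids. On the remaining queries, advertisers 1 and 2 pay the *lower* one. A small imbalance between their budgets greatly widens the gap between these two bids, which prices advertiser 3 out.

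Step 1 solves the market without advertiser 3. Step 2 adds advertiser 3, and Step 3 chooses the parameters.

#### Step 1: The Market with Two Advertisers

Let $Z_1,Z_2,Z_3$ be independent standard normals, with density $\varphi$ and distribution function $\Phi$. For $s>0$, put
$$v_a=\exp\big(sZ_a/\sqrt2-s^2/4\big),\qquad a=1,2,$$
so that $E[v_a]=1$. Hats denote quantities in the market with only these two advertisers. Let $\hat U=E[\max(\mu_1v_1,\mu_2v_2)]$.

When queries are weighted by $v_1$, the variable $\log(v_1/v_2)$ is normal with mean $s^2/2$ and variance $s^2$. When they are weighted by $v_2$, its mean is $-s^2/2$. Set
$$\alpha_1=\frac s2+\frac1s\log\frac{\mu_1}{\mu_2},\qquad \alpha_2=s-\alpha_1.$$
Then $\hat V_a=\Phi(\alpha_a)$, $\hat S_1=\mu_2\Phi(-\alpha_2)$ and $\hat S_2=\mu_1\Phi(-\alpha_1)$.

Let
$$R(\alpha)=\frac{\Phi(-\alpha)}{\varphi(\alpha)}=\int_0^\infty e^{-\alpha u-u^2/2}\,du.$$
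Since $\mu_1\varphi(\alpha_1)=\mu_2\varphi(\alpha_2)$ and $\hat U=\mu_1\hat V_1+\mu_2\hat V_2$,
$$\frac{\hat S_1}{\hat S_2}=\frac{R(\alpha_2)}{R(\alpha_1)},\qquad \frac{\hat U}{\hat S_2}=\frac{R(-\alpha_1)+R(-\alpha_2)}{R(\alpha_1)}.\tag{2}$$
The function $R$ decreases strictly from $\infty$ to $0$. So for each $B_1>0$, exactly one $\alpha_1$ gives $\hat S_1/\hat S_2=B_1$. Call it $\alpha_1(B_1)$, and let $\Gamma(B_1)$ be the corresponding value of $\hat U/\hat S_2$.

#### Step 2: Adding a Dispersed Rival

Let $v_3=e^{\tau Z_3}$ with $\tau\ge1$.

**Lemma 4.3.** *Fix $s$ and reports $(B_1,1,B_3)$. As $\tau\to\infty$,*
$$\frac{V_1}{E[v_1]}\longrightarrow \Phi(\alpha_1(B_1))\,\frac{\Gamma(B_1)}{\Gamma(B_1)+B_3},\tag{3}$$
*uniformly over equilibria. The same holds if each $Z_a$ is conditioned to lie in $[-\tau,\tau]$.*

*Proof.* Take any sequence $\tau\to\infty$ and any corresponding equilibria. It suffices to prove (3) along a subsequence. Rescale the multipliers so that $\max(\mu_1,\mu_2)=1$. This preserves values and the proportions
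$$S_1:S_2:S_3=B_1:1:B_3.\tag{4}$$

Let $F$ be the distribution function of $\mu_3v_3$. The logarithm of this bid has density at most $1/\tau$, so $|F(b)-F(1)|\le|\log b|/\tau$. Pass to a subsequence on which $(\mu_1,\mu_2)\to\mu^*$ and $F(1)\to\theta$. Then $F\to\theta$ uniformly on compact subsets of $(0,\infty)$.

Write $b_a=\mu_av_a$, and let $b_+$ and $b_-$ be the larger and the smaller of $b_1,b_2$. Independence gives
$$S_a=E\Big[\mathbf 1(b_a=b_+)\Big(b_-F(b_-)+\int_{b_-}^{b_+}b\,dF(b)\Big)\Big]\quad(a=1,2),$$
$$S_3=E[b_+(1-F(b_+))],\qquad V_1=E[v_1\mathbf 1(b_1>b_2)F(b_1)].$$
The inner integral is at most $b_+/\tau$. Every integrand is at most $v_1+v_2$, so dominated convergence applies below. Conditioning $Z_1$ and $Z_2$ only inserts a bounded density factor that tends to $1$ pointwise.

Suppose first that $\mu_1^*=0$, so that eventually $\mu_2=1$. Then
$$S_1\le\mu_1E[v_1\mathbf 1(\mu_1v_1>v_2)]=o(\mu_1).$$
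By (4), $S_3\to0$. Since $S_3\to1-\theta$, we get $\theta=1$. Advertiser 2 pays at least $b_1$ whenever it wins, so
$$S_2\ge\mu_1E[v_1\mathbf 1(v_2>\mu_1v_1)F(v_2)]=(1-o(1))\mu_1.$$
This contradicts (4). By symmetry, $\mu_2^*=0$ is also impossible.

Both coordinates of $\mu^*$ are therefore positive, and
$$(S_1,S_2,S_3)\to\big(\theta\hat S_1,\ \theta\hat S_2,\ (1-\theta)\hat U\big),\qquad V_1\to\theta\hat V_1,$$
with the hatted quantities evaluated at $\mu^*$. These quantities are positive, so (4) forces $0<\theta<1$. It then gives $\hat S_1/\hat S_2=B_1$ and $(1-\theta)\Gamma(B_1)=\theta B_3$. Solving for $\theta$ yields (3). ∎

#### Step 3: Choosing the Parameters

*Proof of Theorem 4.1.* Fix $B_1\le1$ and let $s\to\infty$. As $\alpha\to\infty$, we have $R(\alpha)\sim1/\alpha$ and $\log R(-\alpha)=\alpha^2/2+O(1)$. For fixed $c\in(0,1)$, the first ratio in (2) at $\alpha_1=cs$ thus tends to $c/(1-c)$. That ratio is increasing in $\alpha_1$, so
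$$\frac{\alpha_1(B_1)}s\to\frac{B_1}{1+B_1}.$$
It follows that $\Phi(\alpha_1(B_1))\to1$. Since $\alpha_2/s\to1/(1+B_1)$ and $\alpha_2\ge\alpha_1$, the second ratio in (2) gives
$$\frac{\log\Gamma(B_1)}{s^2}\to\frac1{2(1+B_1)^2}.$$
Hence $\Gamma(1-\delta)/\Gamma(1)\to\infty$.

Set $B_3=\sqrt{\Gamma(1)\Gamma(1-\delta)}$. The right side of (3) then tends to $0$ for the report $1$, and to $1$ for the report $1-\delta$. Fix $s$ so that these two numbers are below $\delta$ and above $1-\delta$, respectively. By Lemma 4.3, both claims hold for large $\tau$. Equilibria exist by Lemma 3.2.

Finally, the conditioned market has independent, bounded, log-concave log-values, which proves the last statement. ∎

### 4.2 Proof of Theorem 4.2

The MHR condition ensures that two advertisers often bid close to each other. In our example, nearly all of these close contests occur on queries won by the third advertiser.

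#### Step 1: The Market

Let $\eta>0$ be small, and read advertiser indices modulo $3$. For $t\in[0,1]$, set
$$d_1(t)=2+t,\qquad d_2(t)=3t-1,\qquad d_3(t)=-1-4t.$$
These functions sum to zero, and their ranges tile $[-5,3]$. Couplings of this kind appear in work on complete mixability (Wang and Wang, 2011).

A query consists of a uniform $t$ and an independent permutation $\pi$ of $\{1,2,3\}$. Each odd permutation has probability $\eta/30$, and each even one has probability $1/3-\eta/30$. The values are determined by
$$\log(v_a/v_{a+1})=\eta\,d_{\pi(a)}(t),\qquad v_1v_2v_3=1.$$
The market has no ties, is invariant under cyclic relabeling, and is $e^{8\eta}$-aligned.

For each $\pi$, two values coincide only at $t=1/3$. If $\pi$ is even, these are the two lowest values. If $\pi$ is odd, they are the two highest, and both equal $e^{7\eta/9}$. Each pair of advertisers ties at the top for exactly one odd $\pi$.

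#### Step 2: Each Pair Satisfies the MHR Condition

Let $z=v_a/v_{a+1}$ and $X=\eta^{-1}\log z$. Since $\pi(a)$ is uniform, $X$ has a density $c(X)$ equal to $1/12$ on $(-5,-1)$, to $1/9$ on $(-1,2)$, and to $1/3$ on $(2,3)$. The weighted density of $z$ is
$$f(z)=\frac{c(X)\psi(X)}{\eta},\qquad \psi(X)=\frac{E[v_{a+1}\mid X]}{z}.$$

We have $\log v_{a+1}=\eta(d_{\pi(a+1)}-d_{\pi(a)})/3$. So on each of the three intervals, $\psi$ is a convex combination of two functions $e^{\eta\ell(X)}$, where $\ell$ is affine and does not depend on $\eta$. Hence $\psi=1+O(\eta)$ and $\psi'=O(\eta)$.

For small $\eta$, the density $f$ therefore jumps upward at both interior breakpoints. Within each interval $f'/f=O(1)$, while the hazard rate $f/\int_z^\infty f$ is $\Omega(1/\eta)$. The logarithmic derivative of the hazard rate is the sum of these two terms, so it is positive. Thus the hazard rate is non-decreasing.

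#### Step 3: A Profitable Misreport

*Proof of Theorem 4.2.* Write $\beta_a=\log\mu_a$. By symmetry and Lemma 3.2, $\beta=0$ is an equilibrium when all budgets equal $\bar S:=S_1(1,1,1)=1/3+O(\eta)$. For each $\pi$, the bids cross only once, transversally and at an interior $t$. So $V$ and $S$ are smooth near $\beta=0$.

Changing $\beta_a-\beta_b$ moves the top crossing of $a$ and $b$ at speed $1/(3\eta)$. At that crossing, value and price both equal $e^{7\eta/9}$. Value and spend thus pass between $a$ and $b$ at the rate
$$W=\frac\eta{30}\cdot\frac{e^{7\eta/9}}{3\eta}=\frac{e^{7\eta/9}}{90}.$$
Raising $\beta_b$ also raises the prices that $b$ sets. Let $P_{ab}$ be the spend of $a$ on queries where $b$ is second, and let $L=W(3I-\mathbf 1\mathbf 1^\top)$. At $\beta=0$,
$$\partial V/\partial\beta=L,\qquad \partial S/\partial\beta=L+P.$$

Both matrices are circulant, and $P$ has zero diagonal and row sums $\bar S$. In their common Fourier basis, $L$ has eigenvalues $0,3W,3W$. The matrix $L+P$ has eigenvalues $\bar S,\lambda,\bar\lambda$, where
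$$\lambda=3W+P_{12}\zeta+P_{13}\bar\zeta$$
and $\zeta$ is a primitive cube root of unity. For small $\eta$,
$$\operatorname{Re}\lambda=3W-\frac{\bar S}2=\frac1{30}-\frac16+O(\eta)<0.$$

So $L+P$ is invertible, and the inverse function theorem gives a smooth family of equilibria for nearby budgets. Along this family,
$$\frac{\partial V_1}{\partial B_1}=\frac13\operatorname{tr}\big(L(L+P)^{-1}\big)=\frac{2W\operatorname{Re}\lambda}{|\lambda|^2}<0.$$
A slightly lower report therefore has an equilibrium in which advertiser 1 wins more value. Choosing $\eta$ small enough that also $e^{8\eta}\le\kappa$ completes the proof. ∎

## 5 Sufficient Conditions for Any Number of Advertisers

We now show that a counterexample cannot be both log-concave and closely aligned.

**Theorem 5.1.** *Consider a market with any number of budget advertisers. Suppose that either*

1. *it is log-concave and $\kappa$-aligned with $\kappa<(1+\sqrt5)/2$, or*
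2. *it is lognormal and each $\log(v_a/v_b)$ has standard deviation at most $1/300$.*

*Let $\mu$ be an equilibrium for the true budgets $B$, and let $\mu'$ be an equilibrium for reports $B'$. If every advertiser with $B'_a\ne B_a$ weakly prefers $\mu'$ to $\mu$, then $V(\mu')=V(\mu)$. In particular, equilibrium values are unique and SPA is AIC.*

With two advertisers no alignment is needed, so Theorem 4.1 uses the fewest advertisers possible.

**Proposition 5.2.** *SPA is AIC on every log-concave market with two budget advertisers.*

The proof is in Appendix A. Combining Theorems 4.1 and 5.1 gives the following.

**Corollary 5.3.** *Let $\kappa^*$ be the supremum of the $\kappa$ such that SPA is AIC on all $\kappa$-aligned log-concave markets, with any number of budget advertisers. Then $(1+\sqrt5)/2\le\kappa^*<\infty$.*

### 5.1 Proof of Theorem 5.1

Write $V=V(\mu)$ and $V'=V(\mu')$, and suppose that $V'\ne V$. All coordinates are positive, since every advertiser spends its reported budget. Overstating a budget yields $-\infty$, so each $a$ satisfies
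$$B_a'=B_a,\qquad\text{or}\qquad B'_a<B_a\ \text{ and }\ V'_a\ge V_a.\tag{5}$$
Define
$$x_a=\log(\mu'_a/\mu_a),\qquad M=\max_ax_a,\qquad m=-\min_ax_a.$$

Step 1 shows that values change no faster than prices. Step 2 uses log-concavity to extend this bound along the line through the two equilibria. Step 3 follows the line in both directions and finds two disjoint groups that each hold most of the market.

#### Step 1: Values Change No Faster Than Prices

**Lemma 5.4.** *We have $M,m>0$, and $e^{-M}\le V'_a/V_a\le e^m$ for every $a$.*

*Proof.* Suppose $V'_a\ge V_a$. At the prices of $\mu$, let $a$ buy a fraction $V_a/V'_a$ of each query it wins under $\mu'$. This purchase has value $V_a$, so by (1) it costs at least $B_a$. Prices under $\mu$ are at most $e^m$ times those under $\mu'$. Hence
$$B_a\le (V_a/V'_a)\,e^mB'_a.$$
Since $B'_a\le B_a$, we get $V'_a/V_a\le e^m$. If instead $V'_a<V_a$, then $B'_a=B_a$ by (5). Exchanging the two profiles in the argument gives $V_a/V'_a\le e^M$.

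Each query goes to its highest bidder, so
$$\sum_a\mu_aV_a\ge\sum_a\mu_aV'_a,\qquad \sum_a\mu'_aV'_a\ge\sum_a\mu'_aV_a.$$
As $V'\neq V$, some value strictly rises and another strictly falls. The two bounds above then give $m>0$ and $M>0$, and the lemma follows. ∎

#### Step 2: Extrapolation

We use two facts about a finite measure $\rho$ with a log-concave density on an affine subspace (Prékopa, 1973). Its linear images are measures of the same kind. Also, for closed convex sets $K,K'$ and $\theta\in(0,1)$,
$$\rho\big((1-\theta)K+\theta K'\big)\ge\rho(K)^{1-\theta}\rho(K')^\theta.\tag{6}$$

For real $t$, let $\mu^t_a=\mu_ae^{tx_a}$, so that $\mu^0=\mu$ and $\mu^1=\mu'$. The other profiles on this line need not respect any budget.

**Lemma 5.5.** *The function $t\mapsto V_a(\mu^t)$ is log-concave. Consequently,*
$$V_a(\mu^t)\le e^{tm}V_a\quad(t\ge1),\qquad V_a(\mu^{-t})\le e^{tM}V_a\quad(t\ge0).$$

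*Proof.* Let $\rho_a$ be the distribution of $y=\log v$, multiplied by $e^{y_a}$. It is finite and has a log-concave density on the same subspace. Let $C_a$ be the convex cone $\{g:g_a\ge g_b\text{ for all }b\}$. Then
$$V_a(\mu^t)=\rho_a(C_a-\log\mu-tx),$$
which is log-concave in $t$ by (6). Hence $V_a(\mu^t)\le V_a\,(V'_a/V_a)^t$ for all $t\notin(0,1)$. Now apply Lemma 5.4. ∎

#### Step 3: Two Disjoint Majorities

*Proof of Theorem 5.1, case 1.* Let $b_a=\mu_av_a$. For a set $H$ of advertisers, let
$$U(H)=\sum_{a\in H}\mu_aV_a$$
be the total of its winning bids under $\mu$.

Alignment has two consequences. First, every advertiser $k$ wins some query under $\mu$, so
$$b_k\ge b_a/\kappa\quad\text{on every query, for all }a,k.\tag{7}$$
Second, take a query $q$ that $a$ wins under $\mu$ and a query $q'$ that $k$ wins under $\mu'$. Multiplying the two winning inequalities gives
$$e^{x_a-x_k}\le\frac{v_a(q)\,v_k(q')}{v_k(q)\,v_a(q')}\le\kappa.$$
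Thus $M+m\le\log\kappa$.

Let $H^+=\{a:x_a>M-m\}$, and choose $k$ with $x_k=M$. Put
$$t=\frac{\log\kappa}{m}\ge1,\qquad \lambda_a=e^{t(x_a-M)}\le1.$$
The bids under $\mu^t$ are proportional to $\lambda_ab_a$, and $\lambda_k=1$. If $a\notin H^+$, then $\lambda_a\le1/\kappa$. By (7), such an advertiser never outbids $k$ under $\mu^t$.

Let $\Lambda=\sum_{a\in H^+}\lambda_a\mu_aV_a$, so that $\Lambda\le U(H^+)$. Since $e^{tm}=\kappa$, Lemma 5.5 gives
$$E\big[\max_a\lambda_ab_a\big]=\sum_{a\in H^+}\lambda_a\mu_aV_a(\mu^t)\le\kappa\Lambda.$$

For a lower bound, split the queries by their winner under $\mu$. If the winner is $a\in H^+$, the maximum is at least $\lambda_ab_a$. If the winner is $a\notin H^+$, the maximum is at least $b_k\ge b_a/\kappa$. Therefore
$$E\big[\max_a\lambda_ab_a\big]\ge\Lambda+\frac{U\big((H^+)^c\big)}\kappa.$$
The assumption on $\kappa$ says that $\kappa(\kappa-1)<1$. Combining the two bounds,
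$$U\big((H^+)^c\big)\le\kappa(\kappa-1)\,U(H^+)<U(H^+).$$

Now let $H^-=\{a:x_a<M-m\}$, and choose $k$ with $x_k=-m$. Repeat the argument at the profile $\mu^{-t}$, with $t=(\log\kappa)/M$ and $\lambda_a=e^{-t(x_a+m)}$. Again $\lambda_k=1$, all $\lambda_a\le1$, and $\lambda_a\le1/\kappa$ outside $H^-$. The second bound of Lemma 5.5 then gives $U\big((H^-)^c\big)<U(H^-)$.

So the disjoint sets $H^+$ and $H^-$ each carry more than half of the total of $U$, a contradiction. ∎

In case 2 the value ratios are unbounded, so (7) is unavailable. Appendix B replaces it with Gaussian concentration.

**Remark 5.6.** The hypotheses of Theorem 5.1 do not imply diagonal dominance of spending. In the two-advertiser market of Section 4.1,
$$\frac{\partial\log S_1}{\partial\log\mu_1}=\frac1{sR(\alpha_2)},\qquad \frac{\partial\log S_1}{\partial\log\mu_2}=1-\frac1{sR(\alpha_2)}.$$
As $B_1/B_2\to\infty$, the equilibrium has $R(\alpha_2)\to\infty$. The second derivative then exceeds the first, however small $s$ is.

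## Appendix A: Omitted Proofs

*Proof of Theorem 2.1.* First let $n=2$ and $T_2=1$. Consider $z=v_1/v_2$ under the probability measure proportional to $v_2$. Let $\bar z$ be its mean, and let $\ell>0$ and $h<\infty$ be its essential infimum and supremum. For $r\in(\ell,h)$, let $A(r)$ and $C(r)$ be its conditional means on $\{z>r\}$ and $\{z<r\}$, respectively.

Set $\mu_1=1/C(r)$ and $\mu_2=r/C(r)$. Advertiser 1 then wins $\{z>r\}$, and both constraints are tight when it reports
$$T(r)=\frac r{A(r)C(r)}.$$
Each multiplier exceeds the corresponding target, so this is an equilibrium by the argument of Section 2. The function $T$ is continuous and tends to $1/\bar z$ at both ends of $(\ell,h)$.

*Case 1: $T$ is not constant.* Its two limits agree, so there are $r'<r$ with $T(r')<T(r)$. We may assume that $(r',r)$ has positive mass. If it does not, lower $r'$ to the left end of the maximal massless interval containing it. This only lowers $T(r')$, and it keeps $r'>\ell$ because $z$ has no atoms. Then lower $r'$ slightly further and use continuity. An advertiser with true target $T(r)$ now wins strictly more by reporting $T(r')$, and still meets its true target.

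*Case 2: $T\equiv1/\bar z$.* Let the true target be $1/\bar z$. Any interior cutoff is a truthful equilibrium in which advertiser 1 loses a set of positive measure. Let it report $T'>1/\bar z$, and take $\mu_2=1$ and $\mu_1>\max(1/\ell,T')$. Advertiser 1 wins everything and pays $1/\bar z$ per unit of value, which meets its true target. Almost every query costs advertiser 2 more than its value, so it can buy nothing. This is an equilibrium, and advertiser 1 gains.

For $n>2$, give each further advertiser a target and a multiplier both equal to a small $\eta$. The value ratios are bounded, so for small $\eta$ these bids lie below those of advertisers 1 and 2 in both profiles. They affect no price faced by 1 or 2, and every query is priced above their targets. Both profiles remain equilibria. ∎

*Proof of Lemma 3.2.* If $S_a=B_a$, then (1) shows that no affordable purchase has more value. Conversely, an auto-bidder with unspent budget that loses a set of positive measure could also buy a small part of that set. So in equilibrium, an advertiser with unspent budget wins almost every query. Any other advertiser would then win nothing and have unspent budget, a contradiction.

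For existence, consider the simplex $\{\mu:\sum_a\mu_a=1,\ \mu_a\ge\eta\}$ with $\eta<1/n$. Let $K_a$ be the closed subset where $a$ maximizes $S_b/B_b$ over $b$. Total spend is at least $\eta E[\min_bv_b]$, so this maximum is $\Omega(\eta)$. If $\mu_a=\eta$, some other multiplier is at least $1/n$, and
$$S_a\le\eta\,E\big[v_a\mathbf 1(n\eta v_a\ge\min_bv_b)\big]=o(\eta).$$
For small $\eta$, the sets $K_a$ therefore cover the simplex, and $K_a$ misses the facet $\mu_a=\eta$. By the Knaster–Kuratowski–Mazurkiewicz lemma, such a closed cover has a common point. There all ratios $S_a/B_a$ are equal and positive. Rescaling $\mu$ gives $S=B$. ∎

*Proof of Proposition 5.2.* Weight the queries by $v_2$. Then $\log(v_1/v_2)$ has a log-concave density $\rho$, by Prékopa's theorem and the absence of ties. In equilibrium, the cutoff $c=\log(\mu_2/\mu_1)$ is interior to the support of $\rho$, and
$$\frac{B_1}{B_2}=\frac{\int_0^\infty \rho(c+u)/\rho(c)\,du}{\int_0^\infty e^{-u}\rho(c-u)/\rho(c)\,du}.$$
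By log-concavity, the numerator is non-increasing in $c$ and the denominator is non-decreasing. A lower report $B_1$ thus forces a higher cutoff, which cannot increase $V_1$. A higher report yields $-\infty$. Advertiser 2 is symmetric. ∎

## Appendix B: Lognormal Markets

We prove case 2 of Theorem 5.1, keeping the notation of Section 5.1. Put $\sigma=1/300$ and $\omega=M+m$.

Weight the queries by $v_1/E[v_1]$ and divide all values by $v_1$. This scales every $V_a$ and $S_a$ by the same constant, and the log-ratios remain Gaussian with the same covariance. We may therefore assume that
$$\log v_a=c_a+\langle w_a,Z\rangle,\qquad w_1=0,\qquad |w_a-w_b|\le\sigma,$$
where $Z$ is a standard Gaussian vector.

Let $g_a=\log(\mu_av_a)$ and $g=\max_ag_a$. For a nonempty set $H$ of advertisers, let
$$D_H=g-\max_{a\in H}g_a\ge0.$$
Both $g$ and $D_H$ are continuous and piecewise affine in $Z$, with gradients of the form $w_a-w_b$. So they are $\sigma$-Lipschitz. Any $\sigma$-Lipschitz function $G$ of $Z$ satisfies
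$$E\,e^{\theta(G-EG)}\le e^{\theta^2\sigma^2/2},\qquad \Pr[\pm(G-EG)\ge r]\le e^{-r^2/(2\sigma^2)}\tag{8}$$
for all real $\theta$ and $r\ge0$ (Boucheron et al., 2013, Theorems 5.5 and 5.6).

Let $\nu$ be the probability measure with density $e^g/E[e^g]$. By (8) and Jensen's inequality, this density has second moment at most $e^{2\sigma^2}$. By Cauchy–Schwarz, every event $A$ satisfies
$$\nu(A)^2\le e^{2\sigma^2}\Pr[A],\qquad |\nu(A)-\Pr[A]|\le\tfrac12\sqrt{e^{2\sigma^2}-1}\le\sigma.\tag{9}$$
Let $u(H)=\nu(D_H=0)=\sum_{a\in H}\mu_aV_a/E[e^g]$ be the share of $H$ in the winning bids. Define $g'_a$, $D'_H$ and $u'$ in the same way from $\mu'$.

**Claim B.1.** *If $s\ge1/4$ and $u(H)\ge0.9e^{-2s}$, then the event $\{D_H\le9\sigma\sqrt s\}$ has probability at least $0.95$ and $\nu$-measure at least $0.9$. The analogous statement holds at $\mu'$.*

*Proof.* By (9), $\Pr[D_H=0]\ge0.81e^{-4s-2\sigma^2}\ge e^{-5s}$. The lower tail in (8) then gives $E[D_H]\le\sigma\sqrt{10s}$. By the upper tail, $D_H$ exceeds its mean by $5\sigma\sqrt s$ with probability at most $e^{-25/8}<0.05$. Since $\sqrt{10}+5<9$, the first assertion follows, and (9) gives the second. ∎

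Now set $s_0=\max(\omega,1/4)$ and
$$H^+=\{a:x_a\ge M-\omega/4\},\qquad H^-=\{a:x_a\le-m+\omega/4\}.$$
The next claim is proved by an iteration over level sets, in the style of De Giorgi.

**Claim B.2.** *Each of $u(H^+)$, $u(H^-)$, $u'(H^+)$ and $u'(H^-)$ is at least $0.9e^{-2s_0}$.*

*Proof.* By Lemma 5.4, $|\log(V'_a/V_a)|\le\omega$. By the log-concavity in Lemma 5.5, for $t\ge1$,
$$V_a(\mu^{\pm t})\le e^{t\omega}V_a,\qquad V_a(\mu^{1\pm t})\le e^{t\omega}V'_a.\tag{10}$$
The four cases follow from these four bounds in the same way, so we treat $u(H^+)$.

Let $H_\theta=\{a:x_a\ge M-\theta\omega\}$ for $\theta\ge0$. Fix $s\ge\omega$ and $\Delta>0$, and put $t=s/\omega\ge1$. From $\mu$ to $\mu^t$, each log-bid in $H_\theta$ gains more than $s\Delta$ on each log-bid outside $H_{\theta+\Delta}$. So on the event $\{D_{H_\theta}\le s\Delta\}$, the winner $a$ under $\mu^t$ lies in $H_{\theta+\Delta}$. No log-bid gains more than $s$ on another, so this winner has $g_a\ge g-s$. Together with (10), this gives
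$$e^{-s}E\big[e^g\mathbf 1(D_{H_\theta}\le s\Delta)\big]\le\sum_{a\in H_{\theta+\Delta}}\mu_aV_a(\mu^t)\le e^s\sum_{a\in H_{\theta+\Delta}}\mu_aV_a.$$
Dividing by $e^sE[e^g]$,
$$u(H_{\theta+\Delta})\ge e^{-2s}\,\nu(D_{H_\theta}\le s\Delta).\tag{11}$$

Let $s_j=4^js_0$ and
$$\Delta_j=\frac{9\sigma\sqrt{s_{j+1}}}{s_j}\le36\sigma\,2^{-j}.$$
By Claim B.1 and (11),
$$u(H_\theta)\ge0.9e^{-2s_{j+1}}\quad\Longrightarrow\quad u(H_{\theta+\Delta_j})\ge0.9e^{-2s_j}.$$
Since $u(H_0)>0$, we have $u(H_0)\ge0.9e^{-2s_J}$ for some $J$. Apply the implication for $j=J-1,\dots,0$. The total increase in $\theta$ is at most $72\sigma<1/4$, and $H^+=H_{1/4}$. ∎

*Proof of Theorem 5.1, case 2.* Suppose $\omega\le1/4$. By Claim B.2, the disjoint sets $H^+$ and $H^-$ each have share at least $0.9e^{-1/2}>1/2$, which is impossible.

Suppose $\omega>1/4$. By Claims B.1 and B.2, some query satisfies both $D_{H^+}\le9\sigma\sqrt\omega$ and $D'_{H^-}\le9\sigma\sqrt\omega$. On this query, let $a$ be the highest bidder in $H^+$ under $\mu$, and let $b$ be the highest bidder in $H^-$ under $\mu'$. Then
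$$\frac\omega2\le x_a-x_b=(g'_a-g'_b)+(g_b-g_a)\le18\sigma\sqrt\omega.$$
Hence $\sqrt\omega\le36\sigma<1/2$, which contradicts $\omega>1/4$. ∎
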